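\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Minimax Always-Valid Learning in\\ High-Dimensional Dynamic Pricing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A seller who monitors a pricing experiment continuously needs an error bound that holds at all times at once. Wang, Wang, Sun and Cheng proposed such a bound for an online Lasso. We determine the best possible one. For an $s$-sparse demand parameter in dimension $d$, binary sale feedback, and contexts that may react to the past, the optimal squared radius at confidence $1-\alpha$ has order
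\[
\frac{s\log\frac{ed}{s\kappa}+\log\log t+\log\frac1\alpha}{m^2\kappa\,t}.
\]
Here $\kappa$ is the restricted eigenvalue and $m$ is a lower bound on the noise density. Log-concavity is not needed, and no choice of prices or estimators removes any of the terms. The term $s\log(1/\kappa)$ is exactly the cost of reactive contexts, and the iterated logarithm shows that the earlier bound cannot hold as stated. A convex procedure attains the optimal radius up to the dependence of the first term on $\kappa$. From it we build an efficient pricing algorithm with always-valid regret $O(s\log T)+o(\log T)$, whose leading term does not depend on $d$, $\kappa$ or $\alpha$.
\end{abstract}

\section{Introduction}

Online marketplaces price products that are described by many features, few of which matter to customers. The seller learns which ones matter only by seeing whether each offer is accepted. She also inspects the fitted model as sales arrive, and she may end the experiment because of what she sees. An error bound for a sample size fixed in advance does not protect such a decision.

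\citet{WWSC} formulated this problem as continuous monitoring of high-dimensional dynamic pricing. Their main theorem states that, with probability $1-\alpha$, an online Lasso has squared error at most
\begin{equation}\label{eq:old}
512\,\frac{u_W^2}{l_W^2}\cdot\frac{s\log(2d/\alpha)}{\kappa_t\,t}\qquad\text{at every time }t .
\end{equation}
Here $\kappa_t$ is a restricted eigenvalue, $u_W$ and $l_W$ measure the steepness and flatness of a log-concave noise law, and we have bounded the diagonal of the sample covariance by one. From this they derive regret of order $s\log(d/\alpha)\log T/\min_t\kappa_t$.

The radius \eqref{eq:old} charges the confidence level once per active feature, and it charges nothing for monitoring. We show that the first charge is too high and the second too low. The usual Lasso argument, combined with a valid time-uniform boundary, gives instead the order
\begin{equation}\label{eq:repaired}
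\frac{u_W^2}{l_W^2}\cdot\frac{s\{\log(2d/\alpha)+\log\log t\}}{\kappa_t^2\,t}.
\end{equation}
This leaves a basic question: \textit{how small can an always-valid error bound be when the products on offer may depend on the history of the market?}

\subsection{Our contributions}

We answer this question up to an absolute constant.

\begin{enumerate}
\item Conceptually, we separate four costs that enter additively: $s\log(ed/s)$ for selecting features, $s\log(1/\kappa)$ for reactive contexts, $\log\log t$ for monitoring, and $\log(1/\alpha)$ for confidence.

\item Methodologically, we propose the online slack Lasso (\texttt{OSLASSO}). Its penalty pays only for feature selection, while an additive slack pays for monitoring and confidence. We use it inside a new pricing algorithm, screened ridge and betting pricing (\texttt{SRBP}).

\item Theoretically, we prove always-valid error bounds (Theorem~\ref{thm:upper}) and a matching lower bound (Theorem~\ref{thm:lower}). We also remove the factor $\log(d/\alpha)/\kappa$ from the leading term of the regret (Theorem~\ref{thm:regret}).
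\end{enumerate}

The estimator that is optimal for every $\kappa$ searches over supports. The convex one is optimal when $\kappa$ is bounded below, and also when the monitoring and confidence terms dominate its bound. We do not settle whether an efficient estimator can be optimal in every regime.

\subsection{Related literature}

\textbf{Pricing with a learned valuation model.}
\citet{JN} obtain regret $O(s\log d\log T)$ for well-conditioned i.i.d.\ contexts, and their lower bound grows as $s\log T$. \citet{XW} obtain $O(d\log T)$ for adversarial contexts. In linear regression, exponential weights give sparse logarithmic regret on arbitrary sequences \citep{G}, but no efficient implementation is known. \citet{LS} reach cumulative error $s(\log d+\log T)$ for i.i.d.\ covariates by thresholding the Lasso and refitting. Our pricing algorithm also screens and refits. It allows binary feedback and reactive contexts, and its leading term is free of the restricted eigenvalue.

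\textbf{Sparse estimation.}
For fixed designs and a fixed sample size, \citet{BLT} prove that the Lasso attains $s\log(ed/s)$, with a tuning that does not depend on the confidence level. Their concentration argument needs a design independent of the noise. For adaptively collected data the usual analysis bounds the maximum norm of the score, so every logarithm is multiplied by $s$; see \citet{OIZ}. \citet{ZWJ} and \citet{PM} study the loss on ill-conditioned designs for efficient estimators and for the Lasso, respectively.

\textbf{Time-uniform inference under feedback.}
Sparse confidence sequences built from regret bounds pay $s\log(dt)$ \citep{APS,CFKN}. The closest upper bound is the self-normalized inequality of \citet{WWR}, which pays an iterated logarithm plus the dimension times the logarithm of the condition number. A union of that bound over supports comes close to our Theorem~\ref{thm:upper}(a), with $\log d$ in place of $\log(d/s)$. It does not control the non-sparse errors of a convex estimator.

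The necessity of the iterated logarithm goes back to \citet{F}; see also \citet{DH}. \citet{LW} found a logarithmic loss for least squares under feedback, and \citet{KDLMW} and \citet{La} prove related lower bounds in Gaussian linear models. We borrow from this line of work the idea of feeding running estimates back into the design. Our construction gives the sharp term $s\log(1/\kappa)$ for every estimator, with bounded contexts, binary outcomes and prices chosen by the seller.

\section{The high-dimensional pricing problem}

This section gives the protocol, the valuation model and the condition on prices. Throughout, $C$ denotes an absolute constant that may change between occurrences.

\subsection{Pricing protocol}

In round $t$ the seller sees a context $x_t\in[-1,1]^d$ and posts a price $p_t$. She then observes $y_t=\mathbf 1\{p_t\le v_t\}$, where $v_t$ is the hidden market value. Let $\mathcal H_{t-1}$ be generated by the first $t-1$ transactions together with $x_t$ and $p_t$. The law of $x_t$ given the past is arbitrary and unknown to the seller.

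\subsection{Market value model}

We take $v_t=\ip{\theta_0}{x_t}+\eta_t$, where
\[
\theta_0\in\Omega=\{\theta\in\mathbb R^d:\|\theta\|_0\le s,\ \|\theta\|_1\le W\},\qquad 1\le s\le d .
\]
As in \citet{WWSC}, the seller knows $s$, $W$ and the continuous distribution function $F_t$ of $\eta_t$ given $\mathcal H_{t-1}$. With $u_t^*=\ip{\theta_0}{x_t}$ and $\mu_t(u)=1-F_t(p_t-u)$, the model reads
\begin{equation}\label{eq:model}
\PP(y_t=1\mid\mathcal H_{t-1})=\mu_t(u_t^*).
\end{equation}

\begin{assumption}\label{as:slope}
For a known $m>0$ and every $t$, we have $\mu_t(u')-\mu_t(u)\ge m(u'-u)$ whenever $-W\le u\le u'\le W$.
\end{assumption}

The assumption forces $mW\le1/2$. It holds if $|p_t|\le2W$ and the noise density is at least $m$ on $[-3W,3W]$.

\begin{remark}[Comparison with steepness and flatness]\label{rm:m}
\citet{WWSC} work on the same interval. There they assume that $f/F$ and $f/(1-F)$ are at most $u_W$, and that $-(\log F)''$ and $-(\log(1-F))''$ are at least $l_W>0$. Averaging the last two inequalities with weights $F$ and $1-F$ gives
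\[
l_W\le f^2/F+f^2/(1-F)\le2u_Wf .
\]
So their conditions give Assumption~\ref{as:slope} with $m^{-2}=4u_W^2/l_W^2$. Assumption~\ref{as:slope} also covers Laplace noise, for which $l_W=0$, and Cauchy noise, which is not log-concave.
\end{remark}

\subsection{Pricing function}

Our estimation bounds allow any prices that respect Assumption~\ref{as:slope}. For the regret bound, $F_t$ is fixed before the price is chosen, and a pricing function $g_t$ turns a predicted value into a price. The expected revenue at price $p$ is $R_t(p)=p\{1-F_t(p-u_t^*)\}$.

\begin{assumption}\label{as:price}
For all $t$ and $|u|\le W$, we have $R_t(g_t(u_t^*))-R_t(g_t(u))\le C_g(u-u_t^*)^2$.
\end{assumption}

By Taylor's theorem, this holds in the standard case where $g_t$ is $1$-Lipschitz, $R_t'(g_t(u_t^*))=0$, and $|R_t''|\le2C_g$ on the range of prices.

\section{Evaluating a pricing policy}

We judge a policy by its error bound and by its lost revenue. Both depend on how well the contexts explore sparse directions. Write $\|v\|_t^2=\sum_{i\le t}\ip v{x_i}^2$.

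\begin{definition}
Let $\mathcal C$ be the set of $v\in\mathbb R^d$ with $\|v_{J^c}\|_1\le3\|v_J\|_1$ for some $J$ of size at most $s$. The \textbf{restricted eigenvalue process} is
\[
\kappa_t=\min_{v\in\mathcal C\setminus\{0\}}\frac{\|v\|_t^2}{t\|v\|_2^2}\in[0,1].
\]
\end{definition}

The cone $\mathcal C$ contains all $2s$-sparse vectors, and each of its members satisfies $\|v\|_1\le4\sqrt s\|v\|_2$. \citet{WWSC} require a deterministic lower bound $\phi_t^2$ on $\kappa_t$. We use the realized value.

\begin{definition}
Radii $r_t\in[0,\infty]$, possibly data dependent, are \textbf{always valid} at level $\alpha$ for estimators $\check\theta_t$ if
\[
\PP(\exists t\ge1:\|\check\theta_t-\theta_0\|_2>r_t)\le\alpha
\]
for every $\theta_0\in\Omega$ and every law of the contexts.
\end{definition}

\begin{definition}
The \textbf{regret} along a trajectory is $\mathrm{Regret}(T)=\sum_{t\le T}\{R_t(g_t(u_t^*))-R_t(p_t)\}$.
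\end{definition}

A bound that holds for all times on one event also holds at any random stopping time.

\section{The \texttt{OSLASSO} procedure and the \texttt{SRBP} algorithm}

This section defines the two estimators and then the pricing algorithm. Fix $\alpha\in(0,1)$ and put
\[
L=\log(ed/s),\qquad \ell_t=\log(1/\alpha)+2\log\log_2(8t).
\]

\subsection{Online slack Lasso}

In place of the likelihood we use the convex matching loss of \citet{AHW},
\[
\mathcal L_t(\theta)=\sum_{i\le t}\Big\{\int_0^{\ip\theta{x_i}}\mu_i(u)\,du-y_i\ip\theta{x_i}\Big\}.
\]
The \textbf{best subset estimator} $\widehat\theta_t$ minimizes $\mathcal L_t$ over $\Omega$. It does not use $\alpha$, $m$ or $\kappa_t$.

\begin{definition}[\texttt{OSLASSO}]
Set $\lambda_t=25\sqrt{tL}$, $\sigma_t=(2s+\ell_t)/(2m)$ and $\Phi_t(\theta)=\mathcal L_t(\theta)+\lambda_t\|\theta\|_1$. Solve the two convex programs
\[
\bar\theta_t\in\arg\min_{\|\theta\|_1\le W}\Phi_t(\theta),\qquad
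\widetilde\theta_t\in\arg\min\big\{\|\theta\|_1:\Phi_t(\theta)\le\Phi_t(\bar\theta_t)+\sigma_t\big\},
\]
and return $\widetilde\theta_t$.
\end{definition}

The penalty $\lambda_t$ is too small to dominate the score at all times, so the error of $\bar\theta_t$ may leave the cone $\mathcal C$. The second program repairs this at an additive cost. Note that $\|\widetilde\theta_t\|_1\le\|\bar\theta_t\|_1\le W$.

\subsection{Screened ridge and betting pricing}

Algorithm~\ref{alg} takes as input a level $\kappa\in(0,1]$ and a time $t_0\ge1$ from which $\kappa_t\ge\kappa$ is expected. With $C_1=1500^2$, define
\[
\Gamma_t=\log\frac{e\,d\,t_0\log_2(8t)}{\alpha\kappa},\qquad
\epsilon_k^2=\frac{C_1(sL/\kappa+\ell_{2^k})}{m^2\kappa2^k},\qquad
\nu_k=\sqrt{k+2}\,\log(k+2).
\]
Epoch $k\ge0$ consists of the rounds with $\lceil\log_2t\rceil=k$.

The algorithm keeps a growing set $A$ of active features. In round $t$ it splits $x_t=x_t^++x_t^-$ into the parts inside and outside the current $A$; earlier splits are never revised. Let
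\[
M_t=I+\sum_{i\le t}x_i^+x_i^{+\top},\qquad h_t=x_t^{+\top}M_{t-1}^{-1}x_t^+,\qquad
\mathsf P_t[o]=\sum_{i<t}(x_i^{+\top}M_{t-1}^{-1}x_t^+)\,o_i .
\]
Thus $\mathsf P_t[o]$ is the ridge forecast of a scalar or vector sequence $o$ from the active features. Whatever this forecast leaves unexplained in the inactive features goes to one bettor per coordinate.

\begin{algorithm}[ht]
\caption{Screened ridge and betting pricing (\texttt{SRBP})}\label{alg}
\begin{algorithmic}[1]
\STATE $A\gets\emptyset$.
\FOR{$t=1,2,\dots$}
\STATE If $t$ opens epoch $k$, set $G_j\gets0$, $N_j\gets0$ and $\beta_j\gets(\Gamma_{2^k}/2^k)^{1/2}$ for all $j\notin A$.
\STATE \textbf{Query.} Receive $x_t$. Put $w_t=x_t^--\mathsf P_t[x^-]$ and $\omega_t=w_t/(1+h_t)$.
\STATE \textbf{Learning.} For every $j$, set $N_j\gets N_j+\omega_{tj}^2$ and, with $0/0=0$,
\[
b_{tj}=\frac{e^{-\beta_j^2N_j/2}}{md}\,\sinh(\beta_jG_j)\,\frac{\sinh(\beta_j\omega_{tj})}{\omega_{tj}} .
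\]
\STATE \textbf{Pricing.} Let $u_t=\mathsf P_t[z]+\ip{b_t}{w_t}$, and let $\bar u_t$ be its projection onto $[-W,W]$. Post $p_t=g_t(\bar u_t)$.
\STATE \textbf{Feedback.} Put $c_t^0=\mu_t(\bar u_t)-y_t$ and $c_t=c_t^0\,\mathbf 1\{c_t^0(u_t-\bar u_t)\ge0\}$.
\STATE \textbf{Update.} Put $z_t=\bar u_t-c_t/m$, and set $G_j\gets G_j-c_t\omega_{tj}$ for every $j$.
\STATE If $t=2^k\ge t_0$, add to $A$ every $j$ with $|\widetilde\theta_{tj}|>\nu_k\epsilon_k/\sqrt s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each round takes $O(d^2)$ arithmetic operations, and \texttt{OSLASSO} is called at most once per epoch. We treat its convex programs as solved exactly. The bettors follow the potential method of \citet{OP}, and the rule for $c_t$ adapts the constraint reduction of \citet{CO}.

\section{Always-validity, optimality and regret}

This section states the guarantees. All proofs are in the appendices.

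\subsection{A time-uniform bound on the score process}

Let $\xi_t=y_t-\mu_t(u_t^*)$ and $S_t=\sum_{i\le t}\xi_ix_i=-\nabla\mathcal L_t(\theta_0)$. We compare $S_t$ with the curvature of the loss in all directions at once.

\begin{lemma}[Score process bound]\label{lem:score}
Let $\psi(a)=\frac98L\min(a,1)+2\log(1+a)$. With probability at least $1-\alpha$, for all $t\ge1$ and all $v\in\mathbb R^d$,
\[
\ip v{S_t}\le\frac18\|v\|_t^2+\sum_{j=1}^d\psi\Big(|v_j|\sqrt{2t/L}\Big)+2s+\ell_t .
\]
\end{lemma}

The function $\psi$ grows at most linearly, which suits the Lasso. It is logarithmic at infinity, which suits best subset selection. The term $\ell_t$ appears only once, however many coordinates $v$ uses.

\subsection{Time-uniform oracle inequalities}

\begin{theorem}[Always-valid error bounds]\label{thm:upper}
Under Assumption~\ref{as:slope}, with probability at least $1-\alpha$, the following hold at every $t$ with $\kappa_t>0$:
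\begin{align*}
\textup{(a)}\qquad\|\widehat\theta_t-\theta_0\|_2^2&\le\frac{1}{m^2\kappa_tt}\Big(41s\log\frac{ed}{s\kappa_t}+4\ell_t\Big),\\
\textup{(b)}\qquad\|\widetilde\theta_t-\theta_0\|_2^2&\le\frac{C_1}{m^2\kappa_tt}\Big(\frac{s}{\kappa_t}\log\frac{ed}s+\ell_t\Big).
\end{align*}
\end{theorem}

By Remark~\ref{rm:m}, both bounds improve the order \eqref{eq:repaired}. They replace $\log d$ by $\log(ed/s)$, and they divide the monitoring and confidence terms by $s/\kappa_t$. Part (a) also replaces the remaining extra factor $1/\kappa_t$ by an additive logarithm. We have not optimized the constants.

\subsection{A matching lower bound}

Let $mW\le1/16$, and let the noise be uniform on $[-1/(2m),1/(2m)]$. Allow all prices with $|p_t|\le3/(8m)$. This range contains $[0,2W]$ and every revenue-maximizing price $1/(4m)+u_t^*/2$. Assumption~\ref{as:slope} then holds with equality.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
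There is an absolute constant $c>0$ with the following property. In the market just described, let $d\ge2$, $0<\kappa\le1/4$ and $0<\alpha\le1/8$. Take any pricing policy and any estimators $\check\theta_t$, both possibly randomized. Suppose that the numbers $r_t$ satisfy
\[
\PP\big(\exists t:\ \kappa_t\ge\kappa\ \text{ and }\ \|\check\theta_t-\theta_0\|_2>r_t\big)\le\alpha
\]
for every $\theta_0\in\Omega$ and every law of the contexts. Put
\[
\rho_t^2=\frac{s\log\frac{ed}{s\kappa}+\log\frac1\alpha}{m^2\kappa t}.
\]
Then
\begin{itemize}
\item[(i)] $r_t^2\ge c\rho_t^2$ for every $t$ with $\rho_t^2\le cW^2/s$;
\item[(ii)] $r_t^2\ge c\log\log t/(m^2\kappa t)$ for infinitely many $t$.
\end{itemize}
\end{theorem}

The restriction in (i) holds for all large $t$. It ensures that $s$-sparse vectors of length $\rho_t$ fit in the $\ell_1$ ball. Hence no term of Theorem~\ref{thm:upper}(a) can be improved beyond a constant.

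\begin{remark}[Comparison with the bound of \citealp{WWSC}]
For $d\ge2$ we always have $\kappa_1=0$, so \eqref{eq:old} must be read at the times when $\kappa_t>0$. Uniform noise meets its hypotheses with $u_W\le4m$ and $l_W\ge m^2$. The proof of (ii) uses deterministic contexts with $\kappa_t\ge\kappa$ for all large $t$. Therefore no estimator satisfies \eqref{eq:old} over an unbounded horizon. Theorem~\ref{thm:upper}(a) does recover the order of \eqref{eq:old} as long as $\kappa_t\ge d^{-O(1)}$ and $\log\log t\le s\log(2d/\alpha)$.
\end{remark}

Only the term $s\log(1/\kappa)$ in Theorem~\ref{thm:lower} uses reactive contexts. The next result shows that this term disappears without them.

\begin{proposition}\label{prop:fixed}
Let Assumption~\ref{as:slope} hold. There are estimators such that, for every deterministic context sequence, with probability at least $1-\alpha$ the squared error is at most $16(6sL+\ell_t)/(m^2\kappa_tt)$ at all $t$ with $\kappa_t>0$.
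\end{proposition}

\subsection{Regret analysis of \texttt{SRBP}}

\begin{theorem}[Always-valid regret]\label{thm:regret}
Under Assumptions~\ref{as:slope} and~\ref{as:price}, the following holds for Algorithm~\ref{alg} with probability at least $1-2\alpha$. For every $T\ge16$ such that $\kappa_t\ge\kappa$ for all $t_0\le t\le T$,
\[
\mathrm{Regret}(T)\le\frac{C\,C_g}{m^2}\Big\{s\log T+\frac{s\Gamma_T}{\kappa}\sqrt{\log T}\,\log\log T+\sqrt{t_0\Gamma_T}\Big\}.
\]
\end{theorem}

Since $\Gamma_T$ grows like $\log\log T$, the last two terms are $o(\log T)$. The leading term has the order of the lower bound of \citet{JN}. Theorem~2 of \citet{WWSC} multiplies it by $\log(d/\alpha)/\kappa$. Our bound is of no larger order than theirs at any $T\ge16$, provided that $\kappa\ge d^{-O(1)}$ and $t_0=O(s^2\log(2d/\alpha)/\kappa^2)$. The latter is the burn-in given by their formula for $\phi_t^2$. Unlike their algorithm, ours needs $\kappa$ and $t_0$ as inputs.

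\appendix

\section{Proof of Lemma~\ref{lem:score}}

We combine dyadic stitching \citep{HRMS} with a weighted lattice and random rounding. The rounding is in the spirit of Maurey's method and of the variable-complexity covers of \citet{BHLL}.

Given $\mathcal H_{t-1}$, the variable $\xi_t$ is centered and lies in an interval of length one. By Hoeffding's lemma, $\exp(\ip v{S_t}-\|v\|_t^2/8)$ is a supermartingale for each fixed $v$. For $z\in\mathbb Z^d$ put
\[
Q(z)=2s+\sum_{j:z_j\ne0}(L+2\log|z_j|).
\]
Then $\sum_ze^{-Q(z)}=e^{-2s}\big(1+\frac{\pi^2}3\frac s{ed}\big)^d\le1$.

For $k\ge0$ let $\tau_k=\sqrt{L/2^k}$. Apply Ville's inequality to $v=\tau_kz$ at level $\alpha e^{-Q(z)}/\{(k+1)(k+2)\}$, and take a union over $k$ and $z$. With probability at least $1-\alpha$, for all $t$ and $z$, and with $k=\lceil\log_2t\rceil$,
\begin{equation}\label{eq:lattice}
\tau_k\ip z{S_t}\le\tfrac18\tau_k^2\|z\|_t^2+Q(z)+\ell_t .
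\end{equation}
Here we used $k+2\le\log_2(8t)$.

Fix an outcome in this event, a time $t$ and a vector $v$, and put $a_j=|v_j|/\tau_k$. Round each $v_j/\tau_k$ independently and without bias to an adjacent integer $Z_j$. Then
\[
\E|Z_j|=a_j,\qquad\PP(Z_j\ne0)=\min(a_j,1),\qquad\operatorname{Var}Z_j\le\min(a_j,1).
\]
Since $\tau_k^2\sum_{i\le t}x_{ij}^2\le L$, independence gives
\[
\tau_k^2\,\E\|Z\|_t^2\le\|v\|_t^2+L\sum_j\min(a_j,1).
\]
Jensen's inequality gives $\E Q(Z)\le2s+\sum_j\{L\min(a_j,1)+2\log(1+a_j)\}$. To finish, average \eqref{eq:lattice} over $z=Z$ and use $a_j\le|v_j|\sqrt{2t/L}$. \qed

\section{Proofs of the error bounds}

\subsection{Proof of Theorem~\ref{thm:upper}}

Work on the event of Lemma~\ref{lem:score} and fix $t$ with $\kappa_t>0$. For $\|\theta\|_1\le W$ and $\Delta=\theta-\theta_0$, Assumption~\ref{as:slope} gives
\begin{equation}\label{eq:curv}
\mathcal L_t(\theta)-\mathcal L_t(\theta_0)\ge\tfrac m2\|\Delta\|_t^2-\ip\Delta{S_t}.
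\end{equation}
The lemma with $v=2m\Delta$ turns this into
\begin{equation}\label{eq:basic}
\mathcal L_t(\theta)-\mathcal L_t(\theta_0)\ge\frac m4\|\Delta\|_t^2-\frac1{2m}\sum_j\psi\Big(2m|\Delta_j|\sqrt{2t/L}\Big)-\sigma_t .
\end{equation}

\textit{Part (a).} For $\theta=\widehat\theta_t$, the left side is at most zero and $\Delta$ is $2s$-sparse. Define $z\ge0$ by $sz^2=m^2\kappa_tt\|\Delta\|_2^2$. At most $2s$ arguments of $\psi$ are nonzero. By Cauchy--Schwarz and $L\ge1$, their sum is at most $4sz/\sqrt{\kappa_t}$. Concavity of the logarithm therefore gives
\[
\tfrac12sz^2\le\tfrac94sL+4s\log(1+2z/\sqrt{\kappa_t})+2s+\ell_t .
\]
We have $\log(1+2z/\sqrt{\kappa_t})\le\frac12\log(1/\kappa_t)+\log(1+2z)$. The tangent at $z=5/2$ gives $4\log(1+2z)\le4+4z/3\le6+z^2/4$. Hence
\[
sz^2\le9sL+8s\log(1/\kappa_t)+32s+4\ell_t,
\]
which implies (a).

\textit{Part (b).} Since $\psi(a)\le\frac{25}8La$, inequality \eqref{eq:basic} gives
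\begin{equation}\label{eq:l1}
\mathcal L_t(\theta)-\mathcal L_t(\theta_0)\ge\tfrac m4\|\Delta\|_t^2-\tfrac15\lambda_t\|\Delta\|_1-\sigma_t .
\end{equation}
Let $\bar\Delta$ and $\widetilde\Delta$ be the errors of $\bar\theta_t$ and $\widetilde\theta_t$. Both estimators have objective value at most $\Phi_t(\theta_0)+\sigma_t$, so both errors satisfy
\begin{equation}\label{eq:both}
\|\Delta\|_t^2\le\frac{120\sqrt{tL}}m\|\Delta\|_1+\frac{8\sigma_t}m .
\end{equation}
Put $a=480\sqrt{sL/\kappa_t}/m$, and let $R$ be the positive root of $R^2=aR+8\sigma_t/m$. Then $R^2\le a^2+16\sigma_t/m$. It suffices to show that $\|\widetilde\Delta\|_2\le3R/\sqrt{\kappa_tt}$.

If one of the two errors lies in $\mathcal C$, then for that error the first term on the right of \eqref{eq:both} is at most $a\|\Delta\|_t$, and so $\|\Delta\|_t\le R$. This settles the case $\widetilde\Delta\in\mathcal C$. Assume from now on that $\widetilde\Delta\notin\mathcal C$.

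Let $J$ be the support of $\theta_0$, and recall that $\|\theta\|_1-\|\theta_0\|_1\ge\|\Delta_{J^c}\|_1-\|\Delta_J\|_1$. It follows that $\|\widetilde\theta_t\|_1>\|\theta_0\|_1$. So $\theta_0$ is infeasible for the second program, which means that $\Phi_t(\bar\theta_t)<\Phi_t(\theta_0)-\sigma_t$. With $b=\|\bar\Delta\|_1$, inequality \eqref{eq:l1} now yields
\[
\|\widetilde\theta_t\|_1\le\|\bar\theta_t\|_1\le\|\theta_0\|_1+b/5 .
\]
Thus both errors obey $\|\Delta_{J^c}\|_1\le\|\Delta_J\|_1+b/5$. Together with $\|\widetilde\Delta_{J^c}\|_1>3\|\widetilde\Delta_J\|_1$, this gives
\[
\|\bar\Delta_J\|_1\ge0.4b,\quad\|\bar\Delta_{J^c}\|_1\le0.6b,\quad
\|\widetilde\Delta_J\|_1\le0.1b,\quad\|\widetilde\Delta_{J^c}\|_1\le0.3b .
\]
Therefore $\bar\Delta$ and $\bar\Delta+\widetilde\Delta$ both lie in $\mathcal C$. In particular, $\|\bar\Delta\|_t\le R$ and $120\sqrt{tL}\,b/m\le aR$. As $\|\widetilde\Delta\|_1\le b$, inequality \eqref{eq:both} gives $\|\widetilde\Delta\|_t\le R$. Finally,
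\[
\|\widetilde\Delta\|_2\le\|\bar\Delta\|_2+\|\bar\Delta+\widetilde\Delta\|_2\le3R/\sqrt{\kappa_tt}.\qquad\qed
\]

\subsection{Proof of Proposition~\ref{prop:fixed}}

If $t\kappa_t<1$, output zero; the squared error is at most $W^2\le m^{-2}$. Otherwise let $k=\lfloor\log_2(t\kappa_t)\rfloor$. Output $\widehat\theta_n$, where $n=n(k)$ is the first time with $n\kappa_n\ge2^k$. The times $n(k)$ are deterministic.

There are at most $e^{2sL}$ unions of two supports of size $s$. On each of them, the unit sphere of the seminorm $\|\cdot\|_n$ has a deterministic $1/2$-net with at most $5^{2s}$ points. Also, $\ip v{S_n}=0$ whenever $\|v\|_n=0$. Apply the Azuma--Hoeffding inequality on these nets, with total failure probability $\alpha/\{(k+1)(k+2)\}$. This gives
\[
\ip v{S_n}\le\|v\|_n\sqrt{2(6sL+\ell_t)}\qquad\text{for all $2s$-sparse }v .
\]
By \eqref{eq:curv}, $m^2\|\widehat\theta_n-\theta_0\|_n^2\le8(6sL+\ell_t)$. Use $n\kappa_n\ge t\kappa_t/2$, and sum the failure probabilities over $k$. \qed

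\section{Proof of Theorem~\ref{thm:lower}}

\textit{Step 1: removing the prices.} For $|u|\le W$,
\[
\mu_t(u)=\tfrac12+m(u-p_t)=\tfrac14\big(\tfrac12+4mu\big)+\tfrac34\big(\tfrac12-\tfrac43mp_t\big).
\]
The first bracket lies in $[1/4,3/4]$ and the second in $[0,1]$. Call a process $(x_t,B_t)_{t\ge1}$ a \emph{$\theta$-stream} if, given its past and $x_t$, the bit $B_t$ has mean $\frac12+4m\ip\theta{x_t}$.

Given a stream, show $x_t$ to the seller and receive $p_t$. Using fresh randomness, set $y_t=B_t$ with probability $1/4$, and otherwise draw $y_t$ with mean $\frac12-\frac43mp_t$. The resulting market satisfies \eqref{eq:model} with $\theta_0=\theta$. A matching noise variable is obtained by drawing $\eta_t$ from the uniform law conditioned on the outcome $y_t$. The seller's outputs up to time $t$ are a randomized function of the stream up to time $t$, and this function does not depend on $\theta$.

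\textit{Step 2: a deterministic design.} Let $H$ be a $D\times d$ matrix of independent random signs. For bounded $U\subset\mathbb R^d$ and standard normal $g$, \citet[Theorem~9.1.1]{V} gives
\[
\E\sup_{v\in U}\big|\|Hv\|_2-\sqrt D\|v\|_2\big|\le C\,\E\sup_{v\in U}|\ip gv| .
\]
For $U=\{v:\|v\|_2\le1,\ \|v\|_1\le6\sqrt s\}$, the right side is at most $C\sqrt{sL}$ \citep[Lemma~2.3]{PV}. We may thus fix a sign matrix with $D\le CsL$ rows such that
\begin{equation}\label{eq:H}
\tfrac12D\|v\|_2^2\le\|Hv\|_2^2\le2D\|v\|_2^2\qquad\text{whenever }\|v\|_1\le6\sqrt s\|v\|_2 .
\end{equation}

Let the contexts cycle through the rows of $2\sqrt\kappa H$. For $t\ge D$, at least $t/(2D)$ cycles are complete and at most $2t/D$ have begun. Hence $\kappa_t\ge\kappa$, and $\|v\|_t^2\le16\kappa t\|v\|_2^2$ for $2s$-sparse $v$. Bernoulli laws with means $a,a'\in[1/4,3/4]$ have divergence at most $\frac{16}3(a-a')^2$. So for $\theta,\theta'\in\Omega$, the laws of the outputs up to time $t$ satisfy
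\begin{equation}\label{eq:KL}
\mathrm{KL}(\PP_\theta^t\,\|\,\PP_{\theta'}^t)\le1400\,m^2\kappa t\|\theta-\theta'\|_2^2 .
\end{equation}
We shall also use the data processing bound
\begin{equation}\label{eq:dp}
\mathrm{KL}(P\|Q)\ge P(E)\log\{1/Q(E)\}-\log2 .
\end{equation}

\textit{Step 3: the cost of monitoring.} Suppose that (ii) fails for some $c\le10^{-5}$. Put $t_k=64^k$ and $\bar r_k^2=2c\log k/(m^2\kappa t_k)$. For some $k_0$ and all $k\ge k_0$,
\[
r_{t_k}\le\bar r_k,\qquad t_k\ge D,\qquad4\bar r_{k+1}\le\bar r_k\le W/4 .
\]
Let $E_k$ be the event that $k$ is the first index from $k_0$ onward with $\|\check\theta_{t_k}\|_2>2\bar r_k$. These events are disjoint. Under $\theta_0=4\bar r_ke_1$, the assumed guarantee gives $E_k$ probability at least $7/8$. By \eqref{eq:KL} and \eqref{eq:dp}, its probability under $\theta_0=0$ is at least $1/(4k)$. The sum over $k$ diverges, which is a contradiction.

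\textit{Step 4: the costs of confidence and selection.} Fix $t$ as in (i). For small $c$ we have $t\ge sL/c\ge2D$. Suppose that $r_t\le r:=\sqrt c\rho_t$, and put
\[
I=m^2\kappa tr^2=c\{sL+s\log(1/\kappa)+\log(1/\alpha)\}.
\]
The constants $C$ below do not depend on $c$.

The estimator distinguishes $0$ from $3re_1$ with both error probabilities at most $\alpha$. By \eqref{eq:KL} and \eqref{eq:dp}, $CI\ge\log(1/\alpha)\ge2$.

Next take $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates, and place a single entry $\pm1$ in each. These vectors are words of length $s$ over an alphabet of size $a=2\lfloor d/s\rfloor$. A Hamming ball of radius $s/8$ holds at most $(8ea)^{s/8}$ words. Greedy selection therefore gives at least $a^s/(8ea)^{s/8}\ge e^{sL/10}$ words at mutual Hamming distance above $s/8$.

Multiply these words by $r\sqrt{32/s}$. For small $c$ the resulting vectors lie in $\Omega$, and their squared distances lie in $(4r^2,128r^2]$. Fano's inequality and \eqref{eq:KL} give $CI\ge\frac7{80}sL-\log2$. Combining the two bounds,
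\begin{equation}\label{eq:two}
CI\ge sL+\log(1/\alpha).
\end{equation}
If $\kappa>2^{-26}$, this already contradicts the definition of $I$ for small $c$. It remains to prove $CI\ge s\log(1/\kappa)$ when $\kappa\le2^{-26}$.

\textit{Step 5: one stream with two parameters.} Let $q$ be the largest power of two not exceeding $\min(s,d-1)$, so that $q\ge s/4$. Set
\[
K=\Big\lfloor\log_4\frac1{2048\kappa}\Big\rfloor,\qquad N=\Big\lceil\frac{384\kappa t}{qK}\Big\rceil,\qquad\gamma^2=\frac{10^{-5}}{m^2N}.
\]
Then $\frac12\log_4(1/\kappa)\le K\le\log(1/\kappa)$. The hypothesis of (i) gives $\kappa t\ge qK$, so $N\le768\kappa t/(qK)$. Consequently,
\begin{equation}\label{eq:gamma}
\frac{s\log(1/\kappa)}{Cm^2\kappa t}\le\gamma^2\le\rho_t^2\le\frac{W^2}s .
\end{equation}

Let $Z$ be a $q\times q$ Hadamard matrix with rows $\zeta_j$. For $j\le q$ draw $b_j=\gamma\sum_{k\ge1}\varepsilon_{jk}2^{-k}$, with independent uniform signs $\varepsilon_{jk}$. We run $q$ groups of trials, one group after another. Group $j$ has stages $k=0,\dots,K$, and stage $k$ has $N4^k$ trials. Given $b$, all bits are independent, and those of group $j$ have mean $\frac12+4mb_j$.

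Suppose that trial $i$ of group $j$ belongs to stage $k$. Its context is $(a_{ji},\zeta_j,0,\dots,0)$, where
\[
\gamma a_{ji}=\E[\,b_j\mid\varepsilon_{j1},\dots,\varepsilon_{jk}\text{ and the earlier bits of group }j\,].
\]
Note that $|a_{ji}|\le1$. Each group has $n\le\frac43N4^K$ trials, and $qn\le1024\kappa4^Kt\le t/2$. In all later rounds the bits are fair coins, and the contexts cycle through the rows of $H$ with the first $q+1$ entries set to zero.

This process has two descriptions.
\begin{itemize}
\item Conditionally on $b$, it is a stream for $\theta(b)=(0,Z^{-1}b,0,\dots,0)$.
\item Unconditionally, it is a stream for $\gamma e_1$. Indeed, the groups are independent. Given all earlier bits and all signs used so far, the bit of trial $(j,i)$ thus has mean $\frac12+4m\gamma a_{ji}$. The tower property gives the same mean given the past of the stream and the current context.
\end{itemize}
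Both parameters lie in $\Omega$, by \eqref{eq:gamma} and $\|Z^{-1}b\|_1\le\|b\|_2\le\sqrt q\gamma$. They are at distance at least $\gamma$. Apply the assumed guarantee to both descriptions. If $2r_t<\gamma$, it follows that $\PP(\kappa_t\ge\kappa)\le2\alpha\le1/4$.

Step 6 shows that this probability is at least $1/2$. Hence $2r\ge\gamma$, and \eqref{eq:gamma} gives $CI\ge s\log(1/\kappa)$. Together with \eqref{eq:two}, this is the desired contradiction.

\textit{Step 6: the stream has a large restricted eigenvalue.} Let $\bar a_j$ be the average of $a_{ji}$ over group $j$, and put $Q=\sum_{j,i}(a_{ji}-\bar a_j)^2\le qn$. We first bound $Q$ from below.

Put $c_{jk}=\sum_{l\le k}\varepsilon_{jl}2^{-l}$, so that $|c_{j,k+1}-c_{jk}|=2^{-k-1}$. For every real $a$,
\begin{equation}\label{eq:spread}
\sum_{k=0}^KN4^k(c_{jk}-a)^2\ge\frac12\sum_{k<K}N4^k\{(c_{jk}-a)^2+(c_{j,k+1}-a)^2\}\ge\frac{KN}{16}.
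\end{equation}

We compare $a_{ji}$ with $c_{jk}$ for a trial in stage $k$. Condition on the first $k$ signs of $b_j$. Then $b_j$ has mean $\gamma c_{jk}$ and lies within $\gamma2^{-k}$ of it. Now reveal the earlier bits of the group one at a time. The conditional mean of $b_j$ is a martingale that ends at $\gamma a_{ji}$. The increment caused by a bit $B$ has conditional variance
\[
\frac{\operatorname{Cov}(b_j,B)^2}{\operatorname{Var}B}=\frac{(4m\operatorname{Var}b_j)^2}{\operatorname{Var}B}\le86\,m^2\gamma^416^{-k},
\]
where all moments are conditional on what has been revealed. There are at most $\frac43N4^k$ earlier bits, so $\E(a_{ji}-c_{jk})^2\le115\cdot10^{-5}\,4^{-k}$.

The sum of these squared differences over all trials therefore has mean at most $230\cdot10^{-5}qKN$. By Markov's inequality, the sum is at most $qKN/64$ with probability at least $1/2$. On that event, \eqref{eq:spread} and the triangle inequality give
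\[
Q\ge\big(\tfrac14-\tfrac18\big)^2qKN\ge6\kappa t .
\]

Take $v\in\mathcal C$ and write $v=(v_1,w,v')$ with $w\in\mathbb R^q$. The trials contribute $Qv_1^2+nY$ to $\|v\|_t^2$, where $Y=\sum_j(v_1\bar a_j+\ip{\zeta_j}w)^2$. We have
\[
q\|w\|_2^2=\sum_j\ip{\zeta_j}w^2\le2Y+2qv_1^2 .
\]
Since $Q\le qn$, the contribution of the trials is at least $\frac Q3(v_1^2+\|w\|_2^2)$. If $\|v'\|_2^2\le\|v\|_2^2/2$, this is at least $\kappa t\|v\|_2^2$.

Otherwise $\|v'\|_1\le4\sqrt s\|v\|_2\le6\sqrt s\|v'\|_2$. The rounds after the trials contain at least $t/(4D)$ complete cycles. By \eqref{eq:H}, they contribute at least $t\|v'\|_2^2/8\ge\kappa t\|v\|_2^2$. Thus $\kappa_t\ge\kappa$ with probability at least $1/2$. \qed

\section{Proof of Theorem~\ref{thm:regret}}

Put $\delta_t=\bar u_t-u_t^*$. By Assumption~\ref{as:price}, it suffices to bound $\sum_{t\le T}\delta_t^2$. Hoeffding's lemma and Ville's inequality give, with probability at least $1-\alpha$,
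\[
\sum_{t\le T}\xi_t\delta_t\le\frac m4\sum_{t\le T}\delta_t^2+\frac{\log(1/\alpha)}{2m}\qquad\text{for all }T .
\]
Work on this event and on that of Theorem~\ref{thm:upper}. Fix $T$ as in the statement. Let $K=\lceil\log_2T\rceil$ and $\Delta^k=\widetilde\theta_{2^k}-\theta_0$. Then $\|\Delta^k\|_2\le\epsilon_k$ whenever $t_0\le2^k\le T$, and
\begin{equation}\label{eq:eps}
m2^{k/2}\epsilon_k\le C\sqrt{s\Gamma_{2^k}}/\kappa .
\end{equation}

\textit{Step 1: screening.} The test at time $2^k$ admits at most $s/\nu_k^2$ features outside the support of $\theta_0$. As $\sum_k\nu_k^{-2}\le3$, we have $|A|\le4s$ up to time $T$.

If $j$ is inactive in epoch $k\le K$, then either $2^{k-1}<t_0$ or
\begin{equation}\label{eq:miss}
|\theta_{0j}|\le\nu_{k-1}\epsilon_{k-1}/\sqrt s+|\Delta_j^{k-1}| .
\end{equation}
In both cases $m|\theta_{0j}|2^{k/2}\le\sqrt{t_0}+C\nu_k\sqrt{s\Gamma_{2^k}}/\kappa$. With $\log_+=\max(\log,0)$, it follows that
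\begin{equation}\label{eq:logs}
\log_+(2md|\theta_{0j}|2^{k/2})\le C\Gamma_{2^k}.
\end{equation}

Let $k_j\le K$ be the last epoch in which $j$ is inactive. We claim that
\begin{equation}\label{eq:total}
m\sum_j|\theta_{0j}|2^{k_j/2}\le\sqrt{t_0}+Cs\nu_K\sqrt{\Gamma_T}/\kappa .
\end{equation}
The features with $2^{k_j-1}<t_0$ contribute at most $mW\sqrt{2t_0}\le\sqrt{t_0}$. For the other features in the support, apply \eqref{eq:miss} and \eqref{eq:eps}. The threshold terms sum to at most $Cs\nu_K\sqrt{\Gamma_T}/\kappa$. By Cauchy--Schwarz, the error terms sum to at most
\[
m\sqrt{2s}\Big(\sum_{k<K:\,2^k\ge t_0}2^k\|\Delta^k\|_2^2\Big)^{1/2}\le Cs\sqrt{K\Gamma_T}/\kappa .
\]
This proves \eqref{eq:total}.

\textit{Step 2: reduction to squared loss.} If $c_t\ne c_t^0$, then $c_t=0$ and $c_t^0(u_t-\bar u_t)<0$. In that case $\delta_t$ is zero or has the sign of $u_t-\bar u_t$, so $c_t^0\delta_t\le0$. Hence, in every round,
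\[
c_t\delta_t\ge c_t^0\delta_t\ge m\delta_t^2-\xi_t\delta_t,\qquad c_t\bar u_t\le c_tu_t,\qquad|c_t|\le1 .
\]
Since $z_t-u_t^*=\delta_t-c_t/m$, we obtain
\begin{equation}\label{eq:sq}
\frac m4\sum_{t\le T}\delta_t^2-\frac{\log(1/\alpha)}{2m}\le\sum_{t\le T}\Big(c_t\delta_t-\frac m2\delta_t^2\Big)=\sum_{t\le T}\Big\{\frac{c_t^2}{2m}-\frac m2(z_t-u_t^*)^2\Big\}.
\end{equation}

\textit{Step 3: the active features.} Every real sequence $o$ satisfies the ridge identity \citep{ZK}
\begin{equation}\label{eq:ridge}
\sum_{t\le T}\frac{(o_t-\mathsf P_t[o])^2}{1+h_t}=\min_{a\in\mathbb R^d}\Big\{\sum_{t\le T}(o_t-\ip a{x_t^+})^2+\|a\|_2^2\Big\}.
\end{equation}
Take $o_t=z_t-\ip{\theta_0}{x_t^-}$. The choice $a=\theta_0$ bounds the right side by $\sum_t(z_t-u_t^*)^2+W^2$. On the left, $o_t-\mathsf P_t[o]=D_t-c_t/m$, where $D_t=\bar u_t-\mathsf P_t[z]-\ip{\theta_0}{w_t}$. Moreover,
\[
(D_t-c_t/m)^2\ge c_t^2/m^2-2c_tD_t/m,\qquad c_tD_t\le c_t\ip{b_t-\theta_0}{w_t}.
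\]
So the right side of \eqref{eq:sq} is at most
\begin{equation}\label{eq:split}
\frac{mW^2}2+\frac1{2m}\sum_{t\le T}\frac{h_t}{1+h_t}+\sum_j\sum_{t\le T}c_t\omega_{tj}(b_{tj}-\theta_{0j}).
\end{equation}
By $\det M_T=\prod_t(1+h_t)$, Hadamard's inequality and Step 1,
\[
\sum_{t\le T}\frac{h_t}{1+h_t}\le\log\det M_T\le4s\log(1+T).
\]

\textit{Step 4: the bettors.} Fix $j$, and consider a run that starts with a reset in epoch $k$. The run lasts until the next reset or until time $T$. By its end, $j$ has been inactive in at most $2^k$ rounds. Apply \eqref{eq:ridge} up to the end of the run, with $o_t=x_{tj}^-$ and $a=0$. This shows that $N_j\le2^k$, and so $\beta_j^2N_j\le\Gamma_{2^k}$.

Let $\Psi=(md)^{-1}e^{-\beta_j^2N_j/2}\cosh(\beta_jG_j)$. For $|c|\le1$, convexity gives
\[
\cosh(x-cy)\le\cosh x\cosh y-c\sinh x\sinh y .
\]
Also $\cosh y\le e^{y^2/2}$. Hence the increment of $\Psi$ in round $t$ is at most $-c_t\omega_{tj}b_{tj}$. With $G_j$ taken at the end of the run,
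\begin{align*}
\sum_{t\text{ in the run}}c_t\omega_{tj}(b_{tj}-\theta_{0j})
&\le\frac1{md}+|\theta_{0j}||G_j|-\frac{e^{\beta_j|G_j|-\Gamma_{2^k}/2}}{2md}\\
&\le\frac1{md}+\frac{|\theta_{0j}|}{\beta_j}\Big(\frac{\Gamma_{2^k}}2+\log_+\frac{2md|\theta_{0j}|}{\beta_j}\Big)\\
&\le\frac1{md}+C|\theta_{0j}|2^{k/2}\sqrt{\Gamma_{2^k}} .
\end{align*}
The second line maximizes over $|G_j|$. The third uses \eqref{eq:logs} and $1/\beta_j\le2^{k/2}$.

Sum over $k\le k_j$ and over $j$, and apply \eqref{eq:total}. The last term of \eqref{eq:split} is then at most
\[
\frac Cm\big(K+1+\sqrt{t_0\Gamma_T}+s\nu_K\Gamma_T/\kappa\big).
\]
Insert these bounds into \eqref{eq:sq}. The theorem follows from $mW\le1/2$, $\log(1/\alpha)\le\Gamma_T$ and $\nu_K\le C\sqrt{\log T}\log\log T$. \qed

\end{document}
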